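\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Solvability of a Quadratic Vector Optimization Problem without Convexity or Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a separation theorem for the image of a polyhedron under an arbitrary quadratic mapping into $\R^s$. A convex set that misses the image is separated from any given point of the image by a hyperplane arising from a critical point of a weighted sum, of Morse index at most $s-1$. For systems of inequalities on the whole space the index drops to $s-2$. The first cases of these results give the Frank--Wolfe theorem and the S-lemma. It follows that every quadratic vector optimization problem on a polyhedron with an empty section has a Pareto critical point, that every tangent hyperplane of its front is a limit of critical hyperplanes, and that Pareto efficient solutions exist if the Pareto critical set is bounded. Finally, we determine all degree vectors for which the standard necessary conditions guarantee an efficient, a weakly efficient or a Pareto critical point on every polyhedron.
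\end{abstract}

\section{Introduction}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $y,z\in\R^s$, the relations $y\le z$ and $y<z$ are meant in every coordinate, and $\R^s_+=\{y:y\ge0\}$. Our subject is the problem
$$\text{PVOP}(K,f):\qquad \R^s_+\text{-}\mathrm{Min}_{x\in K}\,f(x),$$
where $K\subseteq\R^n$ is nonempty, closed and convex, and $f=(f_1,\dots,f_s)$ is a vector polynomial. We call $f$ \emph{quadratic} if $\deg f_i\le2$ for all $i$. No convexity of $f$ is assumed.

A point $x^*\in K$ is a \emph{Pareto efficient solution} if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is a \emph{weak Pareto efficient solution} if no $x\in K$ satisfies $f(x)<f(x^*)$. These points form the sets $SOL^s(K,f)$ and $SOL^w(K,f)$. The point $x^*$ is \emph{Pareto critical} if it is a Karush--Kuhn--Tucker point on $K$ of a weighted sum $f_\lambda=\ip{\lambda}{f}$ with $\lambda\in\R^s_+\setminus\{0\}$. The \emph{section} at $t\in\R^s$ is the set $f(K)\cap(t-\R^s_+)$. An efficient solution can exist only if some section is nonempty and bounded, and a weakly efficient one only if some section is empty.

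For $s=1$, Frank and Wolfe \cite{FW} proved that a quadratic function bounded from below on a polyhedron attains its infimum. Andronov et al.\ \cite{ABS} extended this to cubic functions. Luo and Zhang \cite{LZ} allowed one convex quadratic constraint, and Lee et al.\ \cite{LLP} one convex polynomial constraint. For $s\ge2$, Liu, Hu and Fang \cite{LHF} obtained Frank--Wolfe type theorems under regularity conditions on the leading terms of $f$, which Liu \cite{Liu} later relaxed. Kim et al.\ \cite{KPT,KMPT} combined a bounded section with Palais--Smale conditions. Jiao et al.\ \cite{JLP} characterized solvability for convenient mappings that are nondegenerate at infinity. Convex polynomial problems were treated in \cite{JLS}, and convexlike quadratic problems by Eichfelder et al.\ \cite{EKY}. All these vector results require either some convexity or some control of $f$ at infinity, whereas the Frank--Wolfe theorem requires neither.

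This paper determines what remains of the theorems of \cite{LHF} on polyhedra when regularity is removed and boundedness from below is replaced by the necessary conditions above. The main result is Theorem \ref{main}. Let $f$ be quadratic, let $K$ be a polyhedron, and let $D$ be a nonempty convex set disjoint from $f(K)$. Then for every $x^0\in K$ there are $\lambda\ne0$ and a Karush--Kuhn--Tucker point $\bar x$ of $f_\lambda$ on $K$, of Morse index at most $s-1$, such that
$$\sup_{z\in D}\ip{\lambda}{z}\le f_\lambda(\bar x)\le f_\lambda(x^0).$$
This holds even if every nonzero weighted sum is unbounded from below. In particular, an empty section alone forces a Pareto critical point to exist. We show that ``critical'' cannot be improved to ``weakly efficient'', and that ``quadratic'' cannot be improved to ``cubic''.

The proofs build on three known ideas. Nollet and Xavier \cite{NX} used the whole family of functions $f_\lambda$ and degree theory to invert local diffeomorphisms under Palais--Smale conditions; see also \cite{Bal}. Luo and Tseng \cite{LT} used error bounds to pass from approximate to exact critical points of a quadratic program. Bounding a Morse index by the dimension of a min-max family goes back to Lazer and Solimini \cite{LS}, among others. For homogeneous quadratic mappings, index bounds belong to Agrachev's theory \cite{AL}; see also \cite{CY}. There the origin is always critical. Here the existence of the critical point and the location of its value are the main issue.

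Section 2 collects the tools. Section 3 proves the separation theorem, and Section 4 sharpens it for $K=\R^n$. Section 5 derives the existence results for $\text{PVOP}(K,f)$. Section 6 gives the classification by degrees, and Section 7 concludes.

\section{Preliminaries}

Let $\Sp$ be the unit sphere of $\R^s$, let $e=(1,\dots,1)$, and let $h_D(\lambda)=\sup_{z\in D}\ip{\lambda}{z}$. We denote by $N_K(x)$ the normal cone of $K$ at $x$ and by $\Pi_K$ the projection onto $K$. Put
$$\nu_\lambda(x)=\operatorname{dist}\big(-\nabla f_\lambda(x),N_K(x)\big).$$

\begin{definition}
A pair $(x,\lambda)$ with $x\in K$ and $\lambda\ne0$ is \emph{critical} if $\nu_\lambda(x)=0$, and \emph{Pareto critical} if in addition $\lambda\ge0$. Its \emph{critical hyperplane} is $\{z\in\R^s:\ip{\lambda}{z}=f_\lambda(x)\}$.
\end{definition}

Every $x\in SOL^w(K,f)$ is Pareto critical, as one sees by separating the convex set $f'(x)(K-x)$ from $-\operatorname{int}\R^s_+$.

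When $K$ is a polyhedron, we write $K=\{x:\ell_j(x)\ge0,\ j=1,\dots,p\}$ with $\ell_j(x)=b_j-\ip{a_j}{x}$ and $\|a_j\|=1$. We put
$$J(x)=\{j:\ell_j(x)=0\},\qquad E_J=\{v\in\R^n:\ip{a_j}{v}=0\text{ for all }j\in J\}.$$
When $f$ is quadratic, $Q$ is its homogeneous part of degree two and $Q_\lambda=\ip{\lambda}{Q}$. Thus $f_\lambda(x+v)=f_\lambda(x)+\ip{\nabla f_\lambda(x)}{v}+Q_\lambda(v)$.

\begin{definition}
Let $f$ be quadratic and $K$ a polyhedron. The \emph{index} of a critical pair $(x,\lambda)$ is the largest dimension of a subspace of $E_{J(x)}$ on which $Q_\lambda$ is negative definite.
\end{definition}

For $x\in K$ and $\|\lambda\|\le1$, define the projected gradient step
$$T_\lambda x=\Pi_K\big(x-\nabla f_\lambda(x)/L(x)\big).$$
If $f$ is quadratic, $L$ is a positive constant that bounds $\|\nabla^2f_\lambda\|$ for all $\|\lambda\|\le1$. Otherwise $L$ is a positive continuous function such that $L(x)$ bounds $\|\nabla f_\lambda\|$ and $\|\nabla^2f_\lambda\|$ on the unit ball around $x$ for all $\|\lambda\|\le1$; then $\|T_\lambda x-x\|\le1$. The mapping $(\lambda,x)\mapsto T_\lambda x$ is continuous.

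\begin{lemma}\label{step}
For $y=T_\lambda x$ we have
$$f_\lambda(y)\le f_\lambda(x)-\tfrac12L(x)\|y-x\|^2,\qquad \nu_\lambda(y)\le2L(x)\|y-x\|.$$
\end{lemma}
\begin{proof}
The gradient $\nabla f_\lambda$ is $L(x)$-Lipschitz on $[x,y]$, and $L(x)(x-y)-\nabla f_\lambda(x)\in N_K(y)$. This gives the second inequality. Testing this normal vector against $x-y$ gives $\ip{\nabla f_\lambda(x)}{y-x}\le-L(x)\|y-x\|^2$, and Taylor's formula gives the first.
\end{proof}

Hoffman's theorem \cite{Hof} states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. It yields the following lemma, in the spirit of \cite{LT}.

\begin{lemma}\label{exact}
Let $f$ be quadratic, $K$ a polyhedron and $\lambda\ne0$. Then $f_\lambda$ has finitely many critical values on $K$. If $y_k\in K$ and $\nu_\lambda(y_k)\to0$, then along a subsequence there are a set $J$, numbers $\delta>0$ and $c$, and critical pairs $(z_k,\lambda)$ such that
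$$\|z_k-y_k\|\to0,\qquad f_\lambda(z_k)=c=\lim_k f_\lambda(y_k),\qquad J(z_k)=J,$$
and $\ell_j(y_k)\ge\delta$ for all $j\notin J$.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,p\}$ consider the linear system in $(z,\mu)$
\begin{equation}\label{kkt}
\nabla f_\lambda(z)+\sum_{j\in J}\mu_ja_j=0,\qquad \ell_j(z)=0\quad(j\in J),\qquad\mu\ge0.
\end{equation}
If $z$ and $z'$ come from two solutions, then $z-z'\in E_J$, and so
$$f_\lambda(z)-f_\lambda(z')=\tfrac12\ip{\nabla f_\lambda(z)+\nabla f_\lambda(z')}{z-z'}=0.$$
This proves the first assertion.

Pass to a subsequence along which every $\ell_j(y_k)$ converges in $[0,+\infty]$. Let $J$ be the set of indices with limit zero. For large $k$ the other slacks are at least some $\delta>0$. Hence there are $\mu^k\in\R^J_+$ with $\mu^k_j\ell_j(y_k)=0$ and $\nabla f_\lambda(y_k)+\sum_{j\in J}\mu_j^ka_j\to0$. Thus the residual of \eqref{kkt} at $(y_k,\mu^k)$ tends to zero. An affine image of a polyhedron is closed, so \eqref{kkt} is consistent.

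Hoffman's theorem gives solutions $(z_k,\tilde\mu^k)$ with $(z_k,\tilde\mu^k)-(y_k,\mu^k)\to0$. For large $k$ we have $z_k\in K$ and $J(z_k)=J$. The value $c=f_\lambda(z_k)$ does not depend on $k$, and
$$f_\lambda(y_k)-c=\sum_{j\in J}(\tilde\mu^k_j-\mu^k_j)\ell_j(y_k)+Q_\lambda(y_k-z_k)\to0.\qedhere$$
\end{proof}

It is essential that $\lambda$ is fixed in Lemma \ref{exact}, since Hoffman's constant need not be locally bounded in $\lambda$. The next lemma is a general position argument.

\begin{lemma}\label{unit}
Let $W$ be a Euclidean space, and let $\Omega$ be contained in a finite union of smooth submanifolds of $\R^s$ of dimension less than $\dim W$. If $G:\Omega\to W$ and $\eta:\Omega\to(0,+\infty)$ are continuous, then there is a continuous $u:\Omega\to W$ with $\|u\|=1$ and $\ip{G}{u}\le\eta$.
\end{lemma}
\begin{proof}
A partition of unity gives a smooth mapping $\psi$ from a neighborhood of $\Omega$ to $W$ with $\|\psi-G/\eta\|<1/2$ on $\Omega$. The set $\psi(\Omega)$ has measure zero, so it misses some $v\in W$ with $\|v\|<1/2$. Put $u=-(\psi-v)/\|\psi-v\|$. Then $\ip{G/\eta}{u}\le\ip{\psi-v}{u}+1\le1$.
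\end{proof}

The following result is used only in Section 6.

\begin{lemma}[\cite{ABS}; see \cite{Kla} for a proof]\label{cubic}
A polynomial of degree at most three that is bounded from below on a nonempty polyhedron attains its infimum there.
\end{lemma}

\section{Separation of $f(K)$ from a Convex Set}

In this section $D\subseteq\R^s$ is a nonempty convex set with $D\cap f(K)=\emptyset$. It need not be closed or bounded.

\subsection{The case of arbitrary degree}

We run a descent method on all weighted sums at once, and show that for one weight it never passes the level $h_D(\lambda)$.

\begin{lemma}\label{survive}
Let $\sigma_k:\Sp\to K$, $k\ge0$, be continuous mappings such that $f_\lambda(\sigma_k(\lambda))$ is nonincreasing in $k$ for every $\lambda$. Then there is $\lambda\in\Sp$ with $f_\lambda(\sigma_k(\lambda))\ge h_D(\lambda)$ for all $k$.
\end{lemma}
\begin{proof}
The sets
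$$\Lambda_k=\{\lambda\in\Sp:f_\lambda(\sigma_k(\lambda))\ge\ip{\lambda}{z}\text{ for all }z\in D\}$$
are compact and decreasing. It suffices to show that each is nonempty.

Suppose $\Lambda_k=\emptyset$. Then the open sets $\{\lambda:\ip{\lambda}{z-f(\sigma_k(\lambda))}>0\}$, $z\in D$, cover $\Sp$. Since $D$ is convex, a finite partition of unity gives a continuous $\zeta:\Sp\to D$ with
$$\ip{\lambda}{\zeta(\lambda)-f(\sigma_k(\lambda))}>0,\qquad\lambda\in\Sp.$$
By convexity, $\sigma_k$ and $\zeta$ extend continuously to the unit ball, with values in $K$ and $D$. The vector field $\zeta-f\circ\sigma_k$ points outward on $\Sp$, so it has a zero by Brouwer's theorem. This contradicts $D\cap f(K)=\emptyset$.
\end{proof}

\begin{theorem}\label{general}
Let $f$ be any vector polynomial and let $x^0\in K$. Then there are $\lambda\in\Sp$, a number $c$ with $h_D(\lambda)\le c\le f_\lambda(x^0)$, and points $y_k\in K$ such that $f_\lambda(y_k)\to c$ and $\nu_\lambda(y_k)\to0$.
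\end{theorem}
\begin{proof}
Apply Lemma \ref{survive} to $\sigma_k(\lambda)=T_\lambda^kx^0$. For the resulting $\lambda$ put $x_k=T^k_\lambda x^0$. The values $f_\lambda(x_k)$ decrease to a number $c$ in the required interval. By Lemma \ref{step},
$$f_\lambda(x_k)-f_\lambda(x_{k+1})\ge\tfrac14\nu_\lambda(x_{k+1})\|x_{k+1}-x_k\|.$$
If $\liminf\nu_\lambda(x_k)>0$, then $\sum_k\|x_{k+1}-x_k\|<\infty$. In that case $L(x_k)$ is bounded and Lemma \ref{step} gives $\nu_\lambda(x_k)\to0$, which is absurd. So a subsequence of $\{x_k\}$ has the required properties.
\end{proof}

\begin{remark}\label{orthant}
If no $x\in K$ satisfies $f(x)<t$, we may take $D=t-\operatorname{int}\R^s_+$. Then $h_D(\lambda)=\ip{\lambda}{t}$ for $\lambda\ge0$, and $h_D(\lambda)=+\infty$ otherwise. Hence, in any degree, an empty section yields a Pareto critical point provided that each $f_\lambda$ with $\lambda\in\R^s_+\setminus\{0\}$ satisfies the scalar Palais--Smale condition on $K$. In the vector conditions of \cite{KPT,KMPT}, by contrast, the weight varies along the sequence.
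\end{remark}

\subsection{The quadratic case}

For quadratic mappings no compactness condition is needed, and the critical point satisfies a second-order condition.

\begin{theorem}\label{main}
Let $f$ be quadratic, $K$ a nonempty polyhedron, and $D$ a nonempty convex set disjoint from $f(K)$. For every $x^0\in K$ there is a critical pair $(\bar x,\lambda)\in K\times\Sp$ of index at most $s-1$ such that
$$h_D(\lambda)\le f_\lambda(\bar x)\le f_\lambda(x^0).$$
\end{theorem}
\begin{proof}
We add steps of negative curvature to the gradient method, keeping continuity in $\lambda$.

\emph{Step 1: curvature steps.} Let $J\subseteq\{1,\dots,p\}$, and let $W\subseteq E_J$ be a subspace of dimension $s$. Define the continuous functions
$$\kappa_W(\lambda)=\max\Big\{0,\,-\max_{v\in W,\ \|v\|=1}Q_\lambda(v)\Big\},\qquad r_J(x)=\min\big(\{1\}\cup\{\ell_j(x):j\notin J\}\big).$$
Given a continuous $\sigma:\Sp\to K$, put
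$$\rho(\lambda)=\min\{\kappa_W(\lambda),r_J(\sigma(\lambda))\},\qquad\Omega=\{\lambda\in\Sp:\rho(\lambda)>0\}.$$
Let $G(\lambda)$ be the orthogonal projection of $\nabla f_\lambda(\sigma(\lambda))$ onto $W$. Since $\dim\Sp<\dim W$, Lemma \ref{unit} gives a continuous unit vector field $u:\Omega\to W$ with $\ip{G}{u}\le\rho^2/2$.

Put $\sigma'=\sigma+\rho u$ on $\Omega$ and $\sigma'=\sigma$ elsewhere. As $\|\sigma'-\sigma\|=\rho$, the mapping $\sigma'$ is continuous on $\Sp$. It takes values in $K$, because $u\in E_J$ and $\rho\le r_J\circ\sigma$. Moreover,
\begin{equation}\label{curv}
f_\lambda(\sigma'(\lambda))-f_\lambda(\sigma(\lambda))\le\tfrac12\rho(\lambda)^3-\kappa_W(\lambda)\rho(\lambda)^2\le-\tfrac12\rho(\lambda)^3.
\end{equation}
We call the passage from $\sigma$ to $\sigma'$ a \emph{$(J,W)$-step}.

\emph{Step 2: the iteration.} For each $J$ choose a countable dense set of $s$-dimensional subspaces of $E_J$. List all resulting pairs as $(J_l,W_l)$, $l=1,2,\dots$, with repetitions allowed. If there are no such pairs, the curvature steps are omitted.

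Start from the constant mapping $x^0$. Round $k$ begins with the gradient step $\sigma(\lambda)\mapsto T_\lambda\sigma(\lambda)$, whose result we call $y_k(\lambda)$. It continues with the $(J_l,W_l)$-steps for $l=1,\dots,k$, in this order.

Lemma \ref{survive} applies to the sequence of all mappings produced in this way. Fix the weight $\lambda$ that it provides, and write $y_k=y_k(\lambda)$. For this weight the values of $f_\lambda$ decrease to some $c\in[h_D(\lambda),f_\lambda(x^0)]$. By Lemma \ref{step} and \eqref{curv}, the step lengths tend to zero and $\nu_\lambda(y_k)\to0$. Along a subsequence of rounds, Lemma \ref{exact} gives $J$, $\delta$ and critical pairs $(z_k,\lambda)$ with $f_\lambda(z_k)=c$ and $J(z_k)=J$.

\emph{Step 3: the index.} Suppose that $Q_\lambda$ is negative definite on an $s$-dimensional subspace of $E_J$. By density there is $l$ with $J_l=J$ and $\kappa_{W_l}(\lambda)>0$. In round $k\ge l$, the $(J_l,W_l)$-step starts $l-1$ steps after $y_k$. So the distance from its starting point to $y_k$ tends to zero. Since $\ell_j(y_k)\ge\delta$ for $j\notin J$ along the subsequence, this step has length at least $\min\{\kappa_{W_l}(\lambda),1,\delta/2\}$ for infinitely many $k$. But the step lengths tend to zero. Hence the index of $(z_k,\lambda)$ is at most $s-1$, and we take $\bar x=z_k$.
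\end{proof}

\begin{remark}
Let $s=1$, $v=\inf_Kf>-\infty$ and $D=(-\infty,v)$. Theorem \ref{main} gives a critical value in $[v,f(x^0)]$ for every $x^0\in K$. There are finitely many critical values, so $v$ is one of them. This is the Frank--Wolfe theorem.
\end{remark}

\begin{example}
The bound $s-1$ is sharp. Take $K=\R^{s-1}$, $f(x)=(x,-\|x\|^2)$ and $D=\{(z',z_s):z_s<-\|z'\|^2\}$. If $\lambda\ne0$ and $h_D(\lambda)<\infty$, then $\lambda_s>0$. So $Q_\lambda$ is negative definite on $\R^{s-1}$.
\end{example}

Taking for $D$ a point outside the image, we obtain a result on equations.

\begin{corollary}
A quadratic mapping $f:\R^n\to\R^s$ with no critical pair of index at most $s-1$ is surjective. In particular, every quadratic submersion is surjective.
\end{corollary}

\begin{remark}
For homogeneous $f$ the first assertion is a known index criterion; see \cite[Proposition 2]{BCLM}. For $n=s$ the second is known from the quadratic case of the Jacobian problem; cf.\ \cite{Wang}.
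\end{remark}

\section{The Unconstrained Case}

For systems of inequalities on $\R^n$, the symmetry $Q(-v)=Q(v)$ lowers the index by one. Let $\Delta=\{\lambda\in\R^s_+:\ip{\lambda}{e}=1\}$.

\begin{theorem}\label{free}
Let $K=\R^n$ and $s\ge2$, and let $f$ be quadratic. Suppose that the system $f(x)<t$ has no solution. For every $x^0\in\R^n$ there is a critical pair $(\bar x,\lambda)\in\R^n\times\Delta$ of index at most $s-2$ such that
$$\ip{\lambda}{t}\le f_\lambda(\bar x)\le f_\lambda(x^0).$$
\end{theorem}
\begin{proof}
We may take $t=0$. Suppose that the conclusion fails. Call a continuous mapping $\varphi$ from a subset of $\Delta$ to $\R^n$ \emph{negative} if $f_\lambda(\varphi(\lambda))<0$ on its domain.

\emph{Step 1: a triangulation.} Let $C$ be the compact set of those $\lambda\in\Delta$ for which $Q_\lambda$ has at most $s-2$ negative eigenvalues. For each $\lambda\in C$ we have $f_\lambda(T_\lambda^kx^0)<0$ for some $k$; otherwise Lemmas \ref{step} and \ref{exact} would give the required pair. By compactness and monotonicity, there is one $k$ such that $\sigma(\lambda)=T^k_\lambda x^0$ is negative on an open neighborhood $O$ of $C$ in $\Delta$.

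The set $O$ and the open sets $\{\lambda:Q_\lambda\text{ is negative definite on }W\}$, where $\dim W=s-1$, cover $\Delta$. Triangulate $\Delta$ so that every closed $(s-1)$-simplex $\tau$ lies in one of these sets. We say that $\tau$ is of the \emph{first kind} if $\tau\subseteq O$. Otherwise it is of the \emph{second kind}, and we fix a corresponding subspace $W_\tau$, with unit sphere $S_\tau$.

Now keep $\sigma$ on the simplices of the first kind, and replace each $f_i$ by $f_i+\varepsilon(1+\|x\|^2)$. For small $\varepsilon>0$, the mapping $\sigma$ remains negative there, and $Q_\lambda$ remains negative definite on $W_\tau$ for $\lambda\in\tau$. Originally $\max_if_i\ge0$, and hence $\max_iQ_i\ge0$. After the replacement we therefore have
\begin{equation}\label{pos}
\max_if_i(x)>0\quad(x\in\R^n),\qquad\max_iQ_i(v)>0\quad(v\ne0).
\end{equation}

\emph{Step 2: a homotopy.} Let $\tau$ be of the second kind, and let $\omega$ be a face of $\tau$ of positive dimension, possibly $\tau$ itself. We claim that every negative mapping $\varphi$ on $\partial\omega$ is homotopic, through negative mappings, to $Ru$ for some continuous $u:\partial\omega\to S_\tau$ and all large $R$.

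Choose $\kappa>0$ with $Q_\lambda\le-\kappa$ on $S_\tau$ for all $\lambda\in\tau$. Since $\dim\partial\omega<\dim W_\tau$, for each constant $\eta>0$ Lemma \ref{unit} gives $u:\partial\omega\to S_\tau$ with $\ip{\nabla f_\lambda(\varphi(\lambda))}{u(\lambda)}\le\eta$. For small $\eta$ and all $r\ge0$,
$$f_\lambda\big(\varphi(\lambda)+ru(\lambda)\big)\le f_\lambda(\varphi(\lambda))+\frac{\eta^2}{4\kappa}<0.$$
For large $R$ the mappings $\theta\varphi+Ru$, $0\le\theta\le1$, are negative as well. This proves the claim.

\emph{Step 3: extension of $\sigma$.} We extend $\sigma$ as a negative mapping to all remaining faces $\omega$ of dimension at most $s-2$, by induction on the dimension. Each of them lies in some $\tau$ of the second kind. At a vertex, take a large vector of $W_\tau$.

If $\dim\omega\ge1$, apply Step 2 to $\sigma|_{\partial\omega}$. As $\dim\partial\omega<s-2=\dim S_\tau$, the mapping $u$ extends to $u:\omega\to S_\tau$. For large $R$, the mapping $Ru$ is negative on $\omega$. By Tietze's theorem there is a continuous $H:\omega\times[0,1]\to\R^n$ with $H(\cdot,0)=Ru$ whose restriction to $\partial\omega\times[0,1]$ is the homotopy from $Ru$ to $\sigma$. The set of those $\lambda\in\omega$ with $f_\lambda(H(\lambda,\theta))<0$ for all $\theta$ is open and contains $\partial\omega$. Choose a continuous $\chi:\omega\to[0,1]$ that equals $1$ on $\partial\omega$ and $0$ outside this set. Then $H(\lambda,\chi(\lambda))$ is the required extension.

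Finally, extend $\sigma$ continuously to all of $\Delta$ in any way.

\emph{Step 4: parity.} For $z\in\R^s$ with a positive coordinate, put $\pi(z)=z^+/\ip{e}{z^+}\in\Delta$, where $z^+$ is the positive part of $z$. Since $\ip{\pi(z)}{z}>0$,
\begin{equation}\label{nofix}
\ip{\lambda}{z}<0\quad\Longrightarrow\quad\lambda\ne\pi(z).
\end{equation}
By \eqref{pos}, $V(\lambda)=\lambda-\pi(f(\sigma(\lambda)))$ is a continuous mapping from $\Delta$ to $e^\perp$. By \eqref{nofix}, it has no zero on the $(s-2)$-skeleton or on a simplex of the first kind. Its Brouwer degree on $\Delta$ is $1$, since it is the identity minus a self-mapping of $\Delta$. By additivity, its degree on some simplex $\tau$ of the second kind is odd.

On $\partial\tau$, Step 2 and \eqref{nofix} deform $V$, without zeros, into $\lambda-\pi(f(Ru(\lambda)))$. The mapping $\pi$ is invariant under positive scaling, and $R^{-2}f(Ru)\to Q(u)$ uniformly. So letting $R\to\infty$ deforms $V$ further into $\lambda-\pi(Q(u(\lambda)))$.

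Fix $\lambda^*\in\tau$. As $Q_{\lambda'}<0$ on $S_\tau$ for every $\lambda'\in\tau$, a linear homotopy without zeros leads to $\lambda^*-\pi(Q(u(\lambda)))$. This mapping factors through
$$S_\tau\to e^\perp\setminus\{0\},\qquad v\mapsto\lambda^*-\pi(Q(v)),$$
which takes the same value at $v$ and $-v$. For $s=2$ it is therefore constant. For $s\ge3$ it factors through the real projective space, so it has even degree. In both cases the degree of $V$ on $\tau$ is even, a contradiction.
\end{proof}

We obtain a multiplier rule for quadratic programs with any number of quadratic constraints. The infimum need not be attained.

\begin{corollary}\label{slemma}
Let $g_0,\dots,g_m$, $m\ge1$, be quadratic functions and $K$ a polyhedron. Suppose that $x^0\in K$ satisfies $g_i(x^0)<0$ for $i=1,\dots,m$, and that
$$v=\inf\{g_0(x):x\in K,\ g_i(x)\le0,\ i=1,\dots,m\}>-\infty.$$
Then there is $\mu\in\R^m_+$ such that $\mathcal L=g_0+\sum_i\mu_ig_i$ has a critical point $\bar x$ on $K$ with $v\le\mathcal L(\bar x)\le g_0(x^0)$ and index at most $m$. If $K=\R^n$, the index can be taken at most $m-1$.
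\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with Remark \ref{orthant}, or Theorem \ref{free}, to $f=(g_0,\dots,g_m)$ and $t=(v,0,\dots,0)$. We get a nonzero $\lambda\ge0$ with $\lambda_0v\le f_\lambda(\bar x)\le f_\lambda(x^0)$. If $\lambda_0=0$, the left side is zero and the right side is negative. Hence $\lambda_0>0$, and we divide by it.
\end{proof}

\begin{remark}
For $m=1$ and $K=\R^n$ the function $\mathcal L$ is convex, so $\mathcal L\ge v$ everywhere. This is the S-lemma \cite{PT}. For $m=2$, index bounds at an attained minimizer were studied by Peng and Yuan \cite{PY}, and for three homogeneous forms by Chen and Yuan \cite{CY}. The bound $m-1$ is sharp, as is seen by minimizing $-\|x\|^2$ over a simplex in $\R^{m-1}$ given by $m$ linear inequalities.
\end{remark}

\section{Existence Results for $\text{PVOP}(K,f)$ without Regularity}

In this section $f$ is quadratic and $K$ is a nonempty polyhedron. Let $U=f(K)+\R^s_+$ be the upper image. Some section is empty exactly when $U\ne\R^s$. We call $\operatorname{bd}U$ the \emph{front}. It contains all weak Pareto values, attained or not.

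\subsection{Pareto critical points}

The following Frank--Wolfe type theorem shows that Pareto critical points exist and that they account for the whole front.

\begin{theorem}\label{front}
Assume that $f(K)$ has an empty section.
\begin{itemize}
\item[(i)] There is a Pareto critical pair of index at most $s-1$. If $K=\R^n$ and $s\ge2$, there is one of index at most $s-2$.
\item[(ii)] Let $y\in\operatorname{bd}U$, and let $-\lambda\in\Sp$ be a limiting normal to $\operatorname{cl}U$ at $y$. Then there are Pareto critical pairs $(x_k,\lambda_k)$ of index at most $s-1$ with $\lambda_k\to\lambda$ and $f_{\lambda_k}(x_k)\to\ip{\lambda}{y}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) This follows from Theorem \ref{main}, Remark \ref{orthant} and Theorem \ref{free}.

(ii) Limiting normals are limits of proximal normals at nearby points \cite[Chapter 6]{RW}. By a diagonal argument we may assume that $-\lambda$ is a proximal normal. Then for some $r>0$ the open ball $B$ with center $y-r\lambda$ and radius $r$ misses $U$. So the convex set $D=B-\R^s_+$ misses $f(K)$. For $\mu\in\Sp$ we have
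$$h_D(\mu)=\ip{\mu}{y}+r(1-\ip{\mu}{\lambda})\quad\text{if }\mu\ge0,$$
and $h_D(\mu)=+\infty$ otherwise.

Choose $x^0_k\in K$ with $f(x_k^0)\le y+e/k$. Theorem \ref{main}, applied with $x_k^0$, gives Pareto critical pairs $(x_k,\lambda_k)\in K\times\Sp$ of index at most $s-1$ with
$$r(1-\ip{\lambda_k}{\lambda})\le f_{\lambda_k}(x_k)-\ip{\lambda_k}{y}\le\sqrt s/k.$$
Both limits follow.
\end{proof}

Every point of the front has a nonzero limiting normal, so (ii) applies at all of them. Example \ref{ex22} will show that the passage to the limit cannot be avoided.

\subsection{Pareto efficient solutions}

We next show that a point of the front can fail to be attained only if exact Pareto critical points escape to infinity.

\begin{theorem}\label{escape}
For every $y\in\operatorname{bd}U$ at least one of the following holds:
\begin{itemize}
\item[(i)] The set $\{x\in K:f(x)\le y+\varepsilon e\}$ is compact for some $\varepsilon>0$, and $f(x^*)\le y$ for some $x^*\in SOL^s(K,f)$.
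\item[(ii)] There are Pareto critical pairs $(z_k,\lambda_k)\in K\times\Sp$ with $\|z_k\|\to\infty$ and $\ip{\lambda_k}{f(z_k)-y}\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
The sets in (i) are nonempty and closed for all $\varepsilon>0$. If one of them is bounded, then $\{x\in K:f(x)\le y\}$ is nonempty and compact. A minimizer of $\sum_if_i$ on it is Pareto efficient, so (i) holds.

Otherwise there are $x_k\in K$ with $\|x_k\|\to\infty$ and $f(x_k)\le y+e/k$. Lemma \ref{survive} with $D=y-\operatorname{int}\R^s_+$ gives $\mu_k\in\Sp\cap\R^s_+$ such that
\begin{equation}\label{band}
0\le\ip{\mu_k}{f(T^l_{\mu_k}x_k)-y}\le\sqrt s/k\qquad\text{for all }l\ge0.
\end{equation}
By Lemma \ref{step}, every step of the $k$-th trajectory $\{T^l_{\mu_k}x_k\}_l$ has length at most $(2\sqrt s/(kL))^{1/2}$.

Fix $R>0$. It suffices to find a Pareto critical pair $(z,\lambda)\in K\times\Sp$ with $\|z\|\ge R$ and $|\ip{\lambda}{f(z)-y}|\le1/R$. If infinitely many trajectories avoid the closed ball of radius $R+1$ about the origin, apply Lemma \ref{exact} to one of them with $\sqrt s/k\le1/R$. This gives such a pair.

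In the remaining case, for large $k$ let $u_k$ be the first point of the $k$-th trajectory in that ball. Then $\|u_k\|\to R+1$ and $\|T_{\mu_k}u_k-u_k\|\to0$. A cluster point $(z,\lambda)$ of $(u_k,\mu_k)$ satisfies $T_\lambda z=z$, so it is Pareto critical. It also satisfies $\ip{\lambda}{f(z)-y}=0$, by \eqref{band}.
\end{proof}

\begin{corollary}\label{solve}
Assume that $|f_\lambda(x)|\to\infty$ as $\|x\|\to\infty$ along Pareto critical pairs $(x,\lambda)\in K\times\Sp$. Then $SOL^s(K,f)\ne\emptyset$ if and only if $f(K)$ has an empty section. In that case $U$ is closed and equals $f(SOL^s(K,f))+\R^s_+$.

In particular, suppose that the set of Pareto critical points is bounded. Then either $U=\R^s$, or $f$ is bounded from below on $K$, $SOL^s(K,f)$ is nonempty and $SOL^w(K,f)$ is compact.
\end{corollary}
\begin{proof}
An empty section is necessary, so let $U\ne\R^s$. The assumption excludes alternative (ii) of Theorem \ref{escape}. For $z\in\operatorname{cl}U$, the half-line $z-\R_+e$ eventually leaves $U$, so it contains a point $y\in\operatorname{bd}U$. Hence $f(x^*)\le y\le z$ for some $x^*\in SOL^s(K,f)$. This proves the first part. The second follows because $SOL^w(K,f)$ is closed and consists of Pareto critical points.
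\end{proof}

\begin{remark}
In the solvable strongly regular case of \cite{LHF}, the leading form of each $f_i$ is positive on the nonzero asymptotic directions of $K$. Then $\ip{\nabla f_i(x)}{x-x^0}>0$ for a fixed $x^0\in K$ and all large $x\in K$, so the Pareto critical set is bounded. Thus Corollary \ref{solve} contains that case for quadratic problems on polyhedra.
\end{remark}

\section{Degrees Admitting a Frank--Wolfe Type Theorem}

We begin with examples that mark the limits of Section 5. The first shows that two quadratic objectives may have no weakly efficient solution although all sections are bounded.

\begin{example}\label{ex22}
Let $g_1=x_1x_2+x_4$, $g_2=-x_1x_3+x_5$ and
$$K=\{x\in\R^5:x_2,x_3\ge1,\ x_4,x_5\ge0,\ x_4+x_5\ge1\}.$$
On $K$ we have $g_1>0$ if $x_1>0$, $g_2>0$ if $x_1<0$, and $g_1+g_2\ge1$ if $x_1=0$. Conversely, if $z_1>0$, then $z=g(z_1,1,r,0,z_2+rz_1)$, and this point lies in $K$ for large $r$. The case $z_2>0$ is symmetric. Hence $g(K)=\{z:\max(z_1,z_2)>0\}$. For $f=(2g_1-g_2,\,2g_2-g_1)$ we get
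$$f(K)=\{z\in\R^2:\max(2z_1+z_2,\ z_1+2z_2)>0\}.$$
All sections of this set are bounded, and the section at $0$ is empty. Since the set is open, $SOL^w(K,f)=\emptyset$. The front contains a half-line of the line $2z_1+z_2=0$, although $2f_1+f_2=3g_1$ has no critical point on $K$.
\end{example}

Without constraints, two quadratic objectives with an empty section have a weakly efficient solution, by Theorem \ref{free}. Three need not have one.

\begin{example}
On $K=\R^4$ let
$$f=\big(x_2x_3+(x_4-1)^2,\ x_1x_3+(x_4-2)^2,\ x_1x_2+(x_4-3)^2\big).$$
If $f(x)\le0$, the three products are nonpositive, so one of $x_1,x_2,x_3$ vanishes. Then two of the squares vanish, which is impossible. On the other hand, $f(-r,\varepsilon,\varepsilon,1)=(\varepsilon^2,1-r\varepsilon,4-r\varepsilon)$, and similarly for the other coordinates. So $U=\{z:\max_iz_i>0\}$ is open, and $SOL^w(K,f)=\emptyset$.
\end{example}

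In the next two examples there is not even a Pareto critical point. The constraints are lower bounds on the variables. Hence at a critical pair all partial derivatives $\partial_j$ of $f_\lambda$ are nonnegative, and $x_1\partial_1=0$.

\begin{example}\label{ex32}
Let $K=\{x\in\R^3:x_1\ge0,\ x_2,x_3\ge1\}$ and
$$f_2=1-x_1x_2+x_3,\qquad f_1=x_1+x_3^2-2x_3f_2.$$
The degrees are $(3,2)$. The section at $0$ is empty, since $f_2\le0$ implies $f_1\ge1$. For $\lambda\in\R^2_+\setminus\{0\}$ put $\theta=\lambda_2-2\lambda_1x_3$. Then
$$\partial_1=\lambda_1-\theta x_2,\qquad\partial_2=-\theta x_1,\qquad\partial_3=\theta-2\lambda_1(1-x_1x_2).$$
Suppose that $(x,\lambda)$ is critical. If $\lambda_1=0$, then $\partial_1<0$; so $\lambda_1>0$. If $x_1=0$, then $\partial_3\ge0$ gives $\theta\ge2\lambda_1$, whence $\partial_1<0$. If $x_1>0$, then $\partial_1=0$ gives $\theta>0$, whence $\partial_2<0$. Thus no Pareto critical pair exists.
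\end{example}

\begin{example}\label{ex4}
Let $s=1$, $K=\{x\in\R^2:x_1\ge0,\ x_2\ge1\}$ and $f=(x_1x_2-1)^2+x_1$, which is nonnegative on $K$. If $x_1=0$, then $\partial_1=1-2x_2<0$. If $x_1>0$ and $\partial_1=0$, then $x_1x_2<1$ and $\partial_2<0$. So there is no Pareto critical point.
\end{example}

Let $d_1\ge\dots\ge d_s\ge1$ be integers, with the convention $d_2=1$ if $s=1$. Consider all problems $\text{PVOP}(K,f)$, in any number of variables, in which $K$ is a nonempty polyhedron and $\deg f_i\le d_i$ for all $i$.

\begin{theorem}\label{degrees}
The following statements hold:
\begin{itemize}
\item[(i)] Every such problem with a nonempty bounded section has a Pareto efficient solution if and only if $d_1d_2\le3$.
\item[(ii)] Every such problem with an empty section has a weak Pareto efficient solution if and only if $d_1d_2\le3$.
\item[(iii)] Every such problem with an empty section has a Pareto critical point if and only if $d_1+d_2\le4$.
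\end{itemize}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $d_1d_2\le3$, so that $\deg f_1\le3$ and $f_2,\dots,f_s$ are affine. Let $t$ define the given section, and put $P=\{x\in K:f_i(x)\le t_i,\ i\ge2\}$.

(i) The function $f_1$ is bounded from below on the nonempty polyhedron $P$. By Lemma \ref{cubic}, its set $M$ of minimizers on $P$ is nonempty. For a face $F$ of $P$ let $M_F=M\cap\operatorname{ri}F$. On the line through two points of $M_F$, the polynomial $f_1-\min_Pf_1$ has two double zeros, so it vanishes identically. Thus $M_F$ is convex, and $f_1$ is constant on its affine hull. Hence $M$ is the union of the finitely many polyhedra $P\cap\operatorname{aff}M_F$.

The set $f(M)$ lies in the bounded section. So the affine function $\sum_{i\ge2}f_i$ attains its minimum on $M$, and every minimizer is Pareto efficient.

(ii) If $P\ne\emptyset$, then $f_1>t_1$ on $P$. By Lemma \ref{cubic}, $f_1$ has a minimizer on $P$, and this point is weakly efficient. If $P=\emptyset$, the polyhedral function $\max_{i\ge2}(f_i-t_i)$ is positive on $K$. It attains its minimum there, at a weakly efficient point.

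(iii) If $d_1+d_2\le4$, then $d_1\le2$ or $d_1d_2\le3$. Apply Theorem \ref{front} in the first case and (ii) in the second.

\emph{Necessity.} If $d_1\ge4$, use Example \ref{ex4} for all three statements. If $d_2\ge2$, use Example \ref{ex22} for (i) and (ii). If $d_1\ge3$ and $d_2\ge2$, use Example \ref{ex32} for (iii). These cases cover all the excluded degree vectors.

To reach $s$ objectives, add new variables $u_i$ and objectives $f_i=u_i$. For (i) let $u_i\in[0,1]$. Then sections stay bounded, and an efficient solution of the enlarged problem would give one of the original problem. For (ii) and (iii) let $u_i\in\R$. Then an empty section persists, and a weakly efficient solution would give one of the original problem. At a critical pair the new weights must vanish, so a Pareto critical pair would also give one of the original problem.
\end{proof}

\section{Conclusion}

The image of a polyhedron under a quadratic mapping may be neither convex nor closed, yet it obeys a separation theorem in which critical hyperplanes of low index replace supporting hyperplanes. This extends the Frank--Wolfe theorem and the S-lemma to any number of quadratic functions. For vector optimization it yields Pareto critical points from an empty section alone, and Pareto efficient solutions under a condition involving only exact critical points. Theorem \ref{degrees} shows exactly for which degrees a further hypothesis, such as the regularity of \cite{LHF}, is needed on polyhedra. We have not determined the corresponding list of degrees when $K$ is restricted to be $\R^n$.

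\end{document}
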